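# Hierarchical Continuous Pursuit with Graded Learning Rates: Sharp and Near-Optimal Convergence Bounds for *Large* Numbers of Actions

Claude

*Autonomous unpublished manuscript*

**_Abstract_—The Hierarchical Continuous Pursuit Automaton (HCPA) learns the best of $R=2^K$ actions with a binary tree of two-action Learning Automata (LA). It is known to be ε-optimal, but that theorem does not say how small the learning parameter must be, or how long convergence takes. This paper answers both questions and then accelerates the scheme. Let $\Delta_j$ be the reward gap of a sub-optimal action $j$, and let $s_j$ be the number of leaves of the smallest subtree containing both $j$ and the optimal action. We show that the HCPA is governed by $G=\max_j s_j/\Delta_j^2$. For reward probabilities bounded away from 0 and 1, a small error probability $\delta$ costs $\Theta(G\log R\,\log(1/\delta))$ iterations, for every placement of the actions. We then let the learning parameter grow geometrically with the depth. If the estimates of discarded subtrees are also ignored, then for almost all placements $R^{o(1)}H\log(1/\delta)$ iterations suffice, where $H=\sum_j\Delta_j^{-2}$. At fixed accuracy, no learning procedure can improve on this by more than the factor $R^{o(1)}$. For evenly spaced reward probabilities, changing the learning parameters alone reduces the dependence on $R$ from $R^3\log R$ to $R^{2+o(1)}$.**

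**Keywords:** *Learning Automata, Pursuit LA, Hierarchical LA, Finite-time analysis, Best-action identification.*

## I. Introduction

A Learning Automaton repeatedly offers an action to a random Environment and receives a Reward or a Penalty. Its goal is to settle on the action that is most likely to be rewarded. A scheme is ε-optimal if a sufficiently small learning parameter makes it succeed with probability as close to one as desired. This paper studies the cost of that guarantee when there are many actions.

**Pursuit-based LA:** Pursuit schemes, due to Thathachar and Sastry [13], estimate the reward probabilities and move the action probability vector towards the action with the largest estimate. Rajaraman and Sastry [10] studied their finite-time behavior in the non-hierarchical case.

**Hierarchical LA:** Trees of automata go back to Thathachar and Ramakrishnan [12], whose scheme already couples the step sizes of different levels. Papadimitriou [9] combined a hierarchy with pursuit. Our starting point is the HCPA of Yazidi, Zhang, Jiao and Oommen [14], in which each node pursues the child whose subtree holds the larger estimate. Omslandseter *et al.* later introduced a discretized version [8], and accelerated it by ordering the actions at the leaves [7].

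**Proofs of Convergence for LA:** Martin and Tilak [6] showed that early proofs for pursuit schemes controlled the estimates at one instant, although control at all later instants is needed. Zhang *et al.* [15] gave an argument based on submartingales and regular functions. The main theorem of [14] (Theorem 4 there) follows that route, and asserts the existence of a sufficiently small learning parameter for the HCPA. To our knowledge, neither it nor its successors determine how this parameter or the convergence time depends on the Environment and on the tree. Our proofs use none of these convergence results.

**Other related Research Directions:** In the bandit literature the task is called best-arm identification, and its difficulty is measured by the sum $H$ of the inverse squared gaps [2, 5]. Simchowitz, Jamieson and Recht [11] proved that order $H$ samples are necessary even if the reward probabilities are known up to a permutation. Elimination methods such as Sequential Halving [4] come within logarithmic factors of $H$, and randomly paired knockout tournaments solve a related problem with noisy comparisons [3]. These methods schedule their samples in rounds. In a pursuit hierarchy, all levels adapt at once, and the allocation of samples is itself the main thing to be analyzed.

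### A. Problem Statement: The Cost of ε-optimality when R is large

We consider three questions.

1) What is the largest learning parameter that the HCPA can use for a prescribed accuracy?
2) How long does convergence then take, and how does the placement of the actions matter?
3) Can a hierarchy of two-action pursuit LA approach the limit $H$ that applies to all learning procedures?

### B. Contributions of the Paper

Let $\lambda$ be the learning parameter, and let $G$ and $H$ be as in the abstract.

1) In every Environment with a unique optimal action, the HCPA errs with probability at most $15R\,e^{-1/(192\lambda G)}$ (Theorem 3). This is an explicit form of the ε-optimality asserted in [14].
2) For reward probabilities bounded away from 0 and 1, the exponent $1/(\lambda G)$ is sharp up to a constant, for every Environment and every placement. The convergence time is of order $K/\lambda$ (Theorems 3 and 4, Corollary 1).
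3) We introduce the Graded HCPA (GHCPA). For almost all placements, its pruning version replaces $G\log R$ in the convergence time by $He^{O(\sqrt{\log R})}$ (Theorem 8).
4) For evenly spaced reward probabilities, grading alone saves a factor $R^{1-o(1)}$ over the best-tuned HCPA, and attains the optimal exponent of $R$ (Corollary 2).

### C. Organization of the Paper

Section II defines the schemes. Sections III and IV analyze the HCPA and the GHCPA respectively. Section V compares them, and Section VI concludes.

## II. The HCPA and the Graded HCPA

### A. Rationale for Our Solution

A node with parameter $\lambda$ needs about $1/\lambda$ visits to make its decision. In the HCPA, a node $k$ levels below it receives only about $2^{-k}/\lambda$ visits in that time, and so hardly moves. The root therefore decides on the basis of nearly uniform sampling.

If the parameter slightly more than doubles at each level, the lower nodes decide first and pass their traffic to their best actions. Under a random placement, nearly optimal actions tend to meet near the root, where the parameters are smallest. The idea of spending geometrically more on later comparisons comes from halving and knockout methods [3, 4].

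### B. Construction of the Hierarchy

The $R=2^K$ actions, $K\ge1$, occupy the leaves of a full binary tree whose root has depth 0. A *placement* is a bijection between actions and leaves.

Action $j$ is rewarded with probability $d_j$, independently at each selection. The optimal action $m$ is unique, and $\Delta_j=d_m-d_j$. The path from the root to $m$ is the *optimal path*. For $j\ne m$, let $s_j$ be the number of leaves below the lowest common ancestor of $j$ and $m$. With the positive gaps sorted as $\Delta_{(1)}\le\dots\le\Delta_{(R-1)}$, define

$$G=\max_{j\ne m}\frac{s_j}{\Delta_j^2},\qquad H=\sum_{j\ne m}\frac1{\Delta_j^2},\qquad H'=\max_{r}\frac{\min(r^2,R)}{\Delta_{(r)}^2}.$$

Only $G$ depends on the placement.

### C. The Algorithm

**Begin Algorithm**

**Parameters:** A threshold $T=1-\varepsilon$ with $0<\varepsilon\le1/4$, and a parameter $\lambda_k\in(0,1)$ for each depth $k<K$.

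**Initialization:** All estimates and all action probabilities equal $1/2$.

**Loop:** Each iteration is a visit to the root. A *visit* to a node $v$ of depth $k$ proceeds as follows.

1) If $v$ is a leaf, its action is selected, its estimate becomes $\hat d_v=(1+\text{rewards})/(2+\text{selections})$, and the visit ends.
2) Otherwise, $v$ draws a child from its probability vector, and that child is visited.
3) The node $v$ now *prefers* the child with the larger estimate (the left child in a tie).
4) If the response was a Reward and $v$ is not frozen, the probability of the other child is multiplied by $1-\lambda_k$, and the preferred child receives the remainder. If a probability exceeds $T$, it is rounded to 1. Then $v$ is *frozen*, and its other child is *discarded*.
5) The estimate $\hat d_v$ becomes the maximum of the estimates of the children.

**End Algorithm**

We consider three versions.

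- The **HCPA** of [14] has $\lambda_k=\lambda$.
- The **plain GHCPA** has $\lambda_k=\lambda\gamma^k$, where $\gamma=2e^{1/\sqrt K}$.
- The **pruning GHCPA** has these graded parameters, and also omits a discarded child from the maximum in Step 5.

### D. Remarks

1) The *convergence time* $t^*$ is the first iteration after which all $K$ automata on the optimal path are frozen towards $m$. From then on only $m$ is selected. The *error probability* is $\mathrm{err}(\lambda)=\Pr(t^*=\infty)$.
2) Give each leaf its own sequence of responses, and each internal node its own sequence of uniform random numbers, all independent. The state of a subtree after $n$ visits depends only on the sequences inside it. Thus every node has an *isolated run*, in which it is visited forever, and its actual history is an initial segment of that run. Statements about the visits of a node refer to its isolated run. A related observation for other hierarchies appears in [1].
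3) An action is *counted* at $v$ if its estimate enters the nested maximum that defines $\hat d_v$. Without pruning, all actions below $v$ are counted. With pruning, the counted set can only shrink.

## III. Proof of Convergence of the HCPA

As in [14], we first establish moderation (every action is sampled enough), and then marginality (the estimates are correctly ordered).

### A. Two Concentration Bounds

Both bounds are standard consequences of Ville's inequality: a nonnegative supermartingale that starts at 1 ever reaches $x$ with probability at most $1/x$.

**Lemma 1:** Let $\xi_t\in\{0,1\}$ have conditional mean $\pi_t$ given the past. Let $0<\theta\le1$ and $\Lambda\ge0$. Each of the following holds, simultaneously for all $n$, with probability at least $1-e^{-\Lambda}$:

$$\sum_{t\le n}\xi_t\ge\Big(1-\frac\theta2\Big)\sum_{t\le n}\pi_t-\frac\Lambda\theta,\qquad\qquad \sum_{t\le n}\xi_t\le(e-1)\sum_{t\le n}\pi_t+\Lambda .$$

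*Proof:* The process $\exp\big(z\sum\xi_t-(e^z-1)\sum\pi_t\big)$ is a supermartingale. Take $z=-\theta$ and $z=1$, and use $1-e^{-\theta}\ge\theta(1-\theta/2)$. □

**Lemma 2:** Let $\hat d_j(n)$ be the estimate of $d_j$ after $n$ selections. For $\rho>0$ and $n_0\ge0$,

$$\Pr\big(|\hat d_j(n)-d_j|\ge\rho\text{ for some }n\ge n_0\big)\le4e^{-2n_0\rho^2}.$$

*Proof:* Let $S_n$ be the number of rewards. By Hoeffding's lemma, $\exp(4\rho(S_n-nd_j)-2n\rho^2)$ is a supermartingale. If $\hat d_j(n)\ge d_j+\rho$, then $S_n-nd_j\ge n\rho+2\rho-1$, and the supermartingale is at least $\exp(2n_0\rho^2-1/2)$. The lower tail is symmetric, and $2\sqrt e<4$. □

### B. The Moderation Property of the HCPA

Throughout this section, let $w=\lfloor1/(24\lambda)\rfloor$. The next theorem controls the sampling without losing a constant factor at each level.

**Theorem 1:** Let $v$ have $s$ leaves, and put $\mu=w/s$. During the first $w$ visits to $v$, no node of its subtree freezes, and:

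(a) a given action $j$ below $v$ is selected between $\mu/4$ and $3\mu$ times, except with probability $3e^{-\mu/8}$;

(b) a given child of $v$ is visited at least $w/8$ times, except with probability $e^{-w/9}$.

*Proof:* A node that has had $N\le w$ visits has both of its probabilities in

$$\Big[\frac{1-\lambda N}2,\frac{1+\lambda N}2\Big]\subseteq\Big[\frac{23}{48},\frac{25}{48}\Big].\tag{1}$$

So nothing freezes. Part (b) follows from Lemma 1 with $\theta=1$ and $\Lambda=w/9$.

For (a), let $Z_t$ be the number of internal nodes on the path from $v$ to $j$ that are visited during visit $t$. By (1), $\Pr(Z_t>l\mid\text{past})\le(25/48)^l$. Hence

$$E\big[(3/2)^{Z_t}\mid\text{past}\big]\le1+\tfrac12\sum_{l\ge0}(25/32)^l<4 .$$

Markov's inequality gives $\Pr(\sum_{t\le w}Z_t>6w)\le(4(2/3)^6)^w\le e^{-w}$.

Outside this event, the visit counts $N_u$ of the internal nodes of the path satisfy $\lambda\sum_uN_u\le1/4$. Multiplying the bounds (1) along the path shows that, at each of the $w$ visits, $j$ is selected with conditional probability between $3/(4s)$ and $e^{1/4}/s$. Both parts of Lemma 1, with $\theta=1$ and $\Lambda=\mu/8$, now give (a). □

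### C. Marginality along the Optimal Path

**Theorem 2:** Let $v$ be an internal node of the optimal path, with $s$ leaves. Let $B$ be the set of actions below its child that is off the path. Except with probability

$$14\sum_{j\in B}\exp\Big(-\frac{w\Delta_j^2}{8s}\Big),$$

the node $v$ prefers the child containing $m$ at *every* visit after the $w$-th.

*Proof:* Put $\mu=w/s$ and $\Delta_B=\min_{j\in B}\Delta_j$. By Theorem 1(a) and Lemma 2, the estimate of $j\in B$ stays below $d_j+\Delta_j/2$ from visit $w$ onwards, except with probability

$$3e^{-\mu/8}+4e^{-\mu\Delta_j^2/8}\le7e^{-\mu\Delta_j^2/8}.$$

Likewise, the estimate of $m$ stays above $d_m-\Delta_B/2$, except with probability $7e^{-\mu\Delta_B^2/8}$. Since $d_j+\Delta_j/2\le d_m-\Delta_B/2$, a union bound completes the proof. □

### D. ε-optimality with Explicit Accuracy and Speed

**Theorem 3:** For every Environment with a unique optimal action, every placement and every $\lambda\in(0,1)$, the HCPA satisfies

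$$\mathrm{err}(\lambda)\le\Phi(\lambda):=15\sum_{j\ne m}\exp\Big(-\frac{\Delta_j^2}{192\lambda s_j}\Big)\le15R\,e^{-1/(192\lambda G)}.$$

If all $d_j\ge a>0$, then, except with probability $\Phi(\lambda)+(K+1)e^{-w/9}$,

$$\frac{Kw}8\le t^*\le\frac{7K\ln(1/\varepsilon)}{a\lambda}.$$

*Proof:* Apply Theorem 2 to the $K$ automata on the optimal path. Since $w\ge1/(24\lambda)-1$ and $14e^{1/16}<15$, its conclusion holds for all of them except with probability $\Phi(\lambda)$.

On that event, each of these nodes always gives probability at least $23/48$ to its optimal child. It freezes towards that child within $w+\lceil\ln(1/\varepsilon)/\lambda\rceil\le2\ln(1/\varepsilon)/\lambda$ rewarded visits. Once its ancestors are frozen, it is visited in every iteration. Convergence therefore occurs within $U=2K\ln(1/\varepsilon)/\lambda$ rewarded iterations.

On the same event, every iteration has conditional reward probability at least $d_m(23/48)^K>0$. By the conditional Borel–Cantelli lemma, there are almost surely infinitely many rewards. This proves the error bound.

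Suppose that all $d_j\ge a$. By Lemma 1 with $\theta=1$ and $\Lambda=U/2$, the first $\lceil3U/a\rceil$ iterations contain at least $U$ rewards, except with probability $e^{-U/2}\le e^{-w/9}$. This gives the upper bound on $t^*$.

Finally, each node on the optimal path has more than $w$ visits before it freezes. By Theorem 1(b), except with total probability $Ke^{-w/9}$, each sends at least $w/8$ of these visits off the path. An iteration leaves the path at most once, so $t^*\ge Kw/8$. □

### E. Sharpness of the Bound

We use a change of measure, as is usual for bandit lower bounds [5]. The step specific to the hierarchy is to show that even an action that deserves to win is rarely sampled before the decisive node freezes.

**Theorem 4:** Let all $d_j\in[a,1-a]$, where $a>0$. There is a constant $C=C(a,\varepsilon)$ such that, for every placement, the HCPA satisfies

$$\mathrm{err}(\lambda)\ge e^{-C/(\lambda G)}\qquad\text{whenever }\lambda\le1/(CKG).$$

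Moreover, $\mathrm{err}(\lambda)\ge(a/R)^{\lceil\ln(1/\varepsilon)/\lambda\rceil}$ for every $\lambda\in(0,1)$.

*Proof:* Choose $i$ with $s_i/\Delta_i^2=G$, and let $v$ be the lowest common ancestor of $i$ and $m$. Put $\mu=w/s_i$, so that $\mu\Delta_i^2=w/G$. Define

$$\kappa=1+\lceil52\ln(1/\varepsilon)/a\rceil,\qquad D=8\kappa,\qquad n=\lfloor\kappa2^D\mu\rfloor .$$

Let $F$ be the event that, during its first $\kappa w$ visits, $v$ freezes towards $i$ and selects $i$ at most $n$ times. On $F$ we have $t^*=\infty$.

Let $\Pr'$ denote probability when $d_i$ is replaced by $d_i'=d_m+a\Delta_i\le1$. In that Environment $i$ is optimal, and all gaps are at least $a\Delta_i$. For large $C$ we have $w\ge24$, and hence $1/\lambda\le25w$. Under $\Pr'$, the following statements hold, apart from the indicated probabilities.

1) After visit $w$, the node $v$ always prefers the child containing $i$. By Theorem 2, this fails with probability at most $14Re^{-a^2w/(8G)}$.
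2) Visits $w+1,\dots,\kappa w$ contain at least $a(\kappa-1)w/2-3\ge\ln(1/\varepsilon)/\lambda$ rewards. By Lemma 1, this fails with probability at most $e^{-3}$.
3) Every internal node on the path from $v$ to $i$ sends at least $w/8$ of its first $w$ visits off that path. By Theorem 1(b), this fails with probability at most $Ke^{-w/9}$.
4) If that path has a node $D$ levels below $v$, this node selects $i$ at most $3\cdot2^D\mu$ times in its first $w$ visits. By Theorem 1(a), this fails with probability at most $3e^{-\mu/8}$.

Since $w\ge\mu\ge w/G\ge CK/25$, these probabilities sum to at most $1/2$ when $C$ is large.

Statements 1 and 2 make $v$ freeze towards $i$ within $\kappa w$ visits. By Statement 3, a node on the path with $N$ visits passes at most $\max(w,N-w/8)$ of them to the next node. So the node $D$ levels below $v$, if it exists, receives at most $w$ visits, and Statement 4 bounds the selections of $i$ by $n$. If there is no such node, then $s_i<2^D$, and $\kappa w\le n$ directly. Hence $\Pr'(F)\ge1/2$.

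The event $F$ depends on the responses of $i$ only through the first $n$ of them. Applying the Cauchy–Schwarz inequality to their likelihood ratio gives

$$\frac14\le\Pr(F)\Big(1+\frac{(d_i'-d_i)^2}{d_i(1-d_i)}\Big)^n\le\Pr(F)\,e^{4n\Delta_i^2/a^2}.$$

Since $n\Delta_i^2\le\kappa2^D/(\lambda G)$, the first claim follows after enlarging $C$.

For the second claim, fix an action in the half of the tree that does not contain $m$. Suppose that it is selected and rewarded in each of the first $\lceil\ln(1/\varepsilon)/\lambda\rceil$ iterations. Its estimate is then the largest throughout, so each of these steps has conditional probability at least $a/R$. By the end of them, the root has discarded the half containing $m$. □

Let $\lambda^*(\delta)$ be the largest number such that $\mathrm{err}(\lambda)\le\delta$ for all $\lambda<\lambda^*(\delta)$. This is the best possible value of the threshold whose existence is asserted in [14].

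**Corollary 1:** Let all $d_j\in[a,1-a]$. With constants that depend only on $a$ and $\varepsilon$,

$$\lambda^*(\delta)=\Theta\Big(\frac1{G\ln(1/\delta)}\Big)\qquad\text{for all }\delta\le R^{-C'},$$

where $C'=C'(a,\varepsilon)$. Furthermore, as $\delta\to0$, the best convergence time among *all* $\lambda$ with $\mathrm{err}(\lambda)\le\delta$ is $\Theta(KG\ln(1/\delta))$, with probability tending to one.

*Proof:* Theorem 3 gives $\lambda^*(\delta)\ge1/(192G\ln(15R/\delta))$. If $\ln(1/\delta)\ge2C^2K$, Theorem 4 applies to $\lambda=2C/(G\ln(1/\delta))$, and gives $\mathrm{err}(\lambda)\ge\sqrt\delta>\delta$. This proves the first claim.

By the second part of Theorem 4, the error is bounded away from zero on $\lambda\ge1/(CKG)$. So for small $\delta$, the first part applies to every $\lambda$ with $\mathrm{err}(\lambda)\le\delta$, and forces $\lambda\le C/(G\ln(1/\delta))$. The time bounds of Theorem 3 finish the proof. □

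## IV. Proof of Convergence of the Graded HCPA

We treat both versions together. Assume that all $d_j\ge a>0$, and fix $\eta\in(0,1)$. Set

$$(H_*,L)=(H',0)\ \text{ for the plain version},\qquad(H_*,L)=(H,\lceil\sqrt K\rceil)\ \text{ with pruning}.$$

In both cases $H_*\ge R/2$. For $0\le k\le K$, define the accuracy $\rho_k$ sought at depth $k$ by

$$\rho_k^2=\sigma\gamma^k,\qquad\sigma=\frac{\eta}{256Ke^{2\sqrt K}H_*}.$$

### A. Most Placements are Regular

A node of depth $k\ge1$ is *strong* if its subtree contains an action, possibly $m$, with $\Delta_j<8\rho_k$. A node is *contested* if both of its children are strong. A placement is *regular* if the optimal path contains no contested node, and every path from the root to a leaf contains at most $L$ of them. Regularity does not depend on $\lambda$.

**Theorem 5:** A uniformly random placement is regular with probability at least $1-\eta$.

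*Proof:* Let $\nu_k$ be the number of actions $j\ne m$ with $\Delta_j<8\rho_k$. Two given actions lie below sibling nodes of depth $k$ with probability $R2^{-k}/(R-1)\le2^{1-k}$. Also,

$$Q:=\sum_{k=1}^K2^{1-k}\cdot64\rho_k^2H_*\le128Ke^{\sqrt K}\sigma H_*=\frac\eta2e^{-\sqrt K}.$$

*The plain version.* By the definition of $H'$, we have $\min(\nu_k^2,R)\le64\rho_k^2H'$. The right side is less than $R$, so $\nu_k^2\le64\rho_k^2H'$. A contested node of depth $k-1$ requires one of $\binom{\nu_k+1}2\le\nu_k^2$ pairs to lie below sibling nodes of depth $k$. Thus a contested node exists with probability at most $Q$.

*The pruning version.* Here $\nu_k\le64\rho_k^2H$. So the optimal path contains a contested node with probability at most $\sum_k\nu_k2^{1-k}\le Q$.

Fix a leaf position. Call depth $k$ *marked* if the sibling of its depth-$k$ ancestor contains one of the $\nu_k$ actions. These siblings have disjoint subtrees. For given depths $k_1<\dots<k_L$, any $L$ given distinct actions fall into the respective siblings with probability

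$$\frac{\prod_iR2^{-k_i}}{R(R-1)\cdots(R-L+1)}\le\prod_i2^{1-k_i},$$

because $L\le K\le R/2$. Summing over actions and depths, at least $L$ depths are marked with probability at most $Q^L$.

Since $RQ^L\le\eta/2$, except with probability $\eta/2$ every path has at most $L-1$ marked depths. At most one further sibling along a path is strong, namely one containing $m$. The total failure probability is at most $Q+\eta/2\le\eta$. □

### B. The Moderation Property of the GHCPA

Extend $\lambda_k=\lambda\gamma^k$ to $k=K$, and define

$$\tau=\frac1{10\sqrt K},\qquad b=\frac a4,\qquad w_k=\Big\lceil\frac\tau{\lambda_k}\Big\rceil,\qquad J=\ln\frac1\varepsilon+\frac1b,$$

$$A=\frac\gamma\tau\exp\Big(\frac1{b\tau}+\sqrt K+LJ\Big),\qquad\Lambda=\frac\sigma{A\lambda}.$$

We assume $\Lambda\ge1$, since the final bound is trivial otherwise. We have $\rho_k\le1$ and $A\ge e^{4/\tau}\ge8/\tau^3$. Therefore

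$$\lambda_k\le\lambda_k\Lambda=\rho_k^2/A\le\tau^3/8.\tag{2}$$

In particular, $\lambda_kw_k\le2\tau\le1/5$. So a node of depth $k$ keeps its probabilities in $[0.4,0.6]$, and does not freeze, during its first $w_k$ visits.

For a child $c$ of a node, let $p_c(t)$ be the probability of $c$ at the node's $t$-th visit. Let $N_c(n)$ be the number of times $c$ is chosen in the first $n$ visits. Let $\mathcal E$ be the event that the following hold throughout the tree.

- **(E1)** $N_c(n)\ge(1-\tau/2)\sum_{t\le n}p_c(t)-\Lambda/\tau$ for all $n$.
- **(E2)** For an internal node of depth $k$ and all $n\ge w_k$, visits $w_k+1,\dots,n$ contain at least $a(n-w_k)/2-\Lambda$ rewards.
- **(E3)** For $0\le k\le K$, we have $|\hat d_j(n)-d_j|<\rho_k$ for all $n\ge\Lambda/\rho_k^2=1/(A\lambda_k)$.

Lemmas 1 and 2 give

$$\Pr(\mathcal E^c)\le\big(2R+R+4R(K+1)\big)e^{-\Lambda}\le11KR\,e^{-\Lambda}.\tag{3}$$

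We measure the traffic at depth $k$ by the potential

$$\Psi_k(n)=\ln n-\frac1{b\lambda_kn}.$$

A node that has barely moved passes only about half of its visits to the child it prefers. That child, however, has advanced further relative to its own learning parameter. The potential is chosen so that these two effects cancel.

**Theorem 6:** Assume $\mathcal E$. Let an internal node of depth $k$ have had $n\ge w_k$ visits without discarding its child $c$, and put $n'=N_c(n)$. Then:

(a) $n'\ge w_{k+1}$;

(b) $\Psi_{k+1}(n')\ge\Psi_k(n)-1/\sqrt K-J$;

(c) if the node preferred $c$ at visits $w_k+1,\dots,n$, then $\Psi_{k+1}(n')\ge\Psi_k(n)-1/\sqrt K$.

*Proof:* Put $y=\lambda_kn\ge\tau$, $x=1/y$ and $x'=1/(\lambda_{k+1}n')$. Let $\beta=e^{-1/\sqrt K}=e^{-10\tau}$. Then $\gamma\beta=2$ and $\beta\le1-4\tau$.

Since $c$ has not been discarded, $p_c(t)\ge(1-\lambda_k)^{t-1}/2$. Hence

$$\sum_{t\le n}p_c(t)\ge\frac{1-e^{-y}}{2\lambda_k}\ge\frac n{2(1+y)}\ge\frac\tau{4\lambda_k}.$$

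By (2), the term $\Lambda/\tau$ in (E1) is at most $\tau/2$ times this sum. Therefore

$$n'\ge(1-\tau)\sum_{t\le n}p_c(t),\qquad\text{and so}\qquad\lambda_{k+1}n'\ge\frac{1-\tau}\beta\cdot\frac y{1+y}.\tag{4}$$

(a) Since $y\ge\tau$ and $(1-\tau)/(1+\tau)\ge\beta$, (4) gives $\lambda_{k+1}n'\ge\tau$. As $n'$ is an integer, $n'\ge w_{k+1}$.

(b) By (4), $x'\le x+1$. A child that has not been discarded has probability at least $\varepsilon$, so (4) also gives $n'\ge\beta\varepsilon n$. These two inequalities imply (b).

(c) Up to visit $w_k+1$, we have $1-p_c(t)\le e^{\lambda_kw_k}/2$. Each later reward multiplies $1-p_c$ by at most $e^{-\lambda_k}$. By (E2) and (2), for every $t\le n$,

$$1-p_c(t)\le\tfrac12\exp\Big(\lambda_kw_k+\lambda_k\Lambda-\tfrac a2\lambda_k(t-1-w_k)\Big)\le\tfrac12e^{2\tau}e^{-a\lambda_kt/2}.$$

We sum over $t$, compare with an integral, and use $(1-e^{-u})/u\le1/(1+u/2)$ at $u=ay/2$. This gives

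$$\sum_{t\le n}(1-p_c(t))\le e^{2\tau}gn,\qquad g:=\frac1{2(1+by)}\le\frac12 .$$

Now $1-e^{2\tau}g\ge(1-g)(2-e^{2\tau})\ge(1-g)(1-3\tau)$. So (4) yields $n'\ge\beta(1-g)n$.

Put $z=x/(x+2b)$, so that $1/(1-g)=1+z$. Then

$$\ln n'\ge\ln n-\frac1{\sqrt K}-z,\qquad\qquad x'\le\frac{x(1+z)}2=x-bz .$$

The terms in $z$ cancel in $\ln n'-x'/b$, which proves (c). □

### C. Marginality at Every Node

**Theorem 7:** Assume $\mathcal E$, and let the placement be regular. If a node $v$ of depth $k$ has had at least $w_k$ visits, then every action $j$ counted at $v$ satisfies

$$|\hat d_j-d_j|\le\max(\rho_k,\Delta_j/4).$$

*Proof:* We use induction from the leaves upwards. For $k=K$, the claim follows from (E3), because $w_K\ge1/(A\lambda_K)$.

Let $k<K$. Write $v=v_k,\dots,v_K$ for the path to $j$, and $n_k,\dots,n_K$ for the current visit counts. By Theorem 6(a), once a node of depth $l$ has had $w_l$ visits, *both* of its children have had $w_{l+1}$ visits. In particular, $n_l\ge w_l$ for all $l\ge k$.

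If $\Delta_j\ge4\rho_{k+1}$, the induction hypothesis at $v_{k+1}$ already gives the claim. Suppose, therefore, that $\Delta_j<4\rho_{k+1}$. Consider a depth $l$ with $k<l<K$. Since $\Delta_j<4\rho_{l+1}$, the node $v_{l+1}$ is strong.

*Case 1: $v_l$ is not contested.* Every action $i$ below the sibling of $v_{l+1}$ has $\Delta_i\ge8\rho_{l+1}$. At each of the visits $w_l+1,\dots,n_l$ to $v_l$, the induction hypothesis applies to both children. Also, $j$ is counted at $v_{l+1}$ at those visits, because counted sets only shrink. So for every $i$ counted at the sibling,

$$\hat d_i\le d_m-\tfrac34\Delta_i\le d_m-6\rho_{l+1}<d_m-5\rho_{l+1}\le\hat d_j.\tag{5}$$

Thus $v_l$ prefers $v_{l+1}$ at all these visits and has not discarded it. Theorem 6(c) applies.

*Case 2: $v_l$ is contested.* This occurs at no more than $L$ depths, and hence only in the pruning version. Since $j$ is still counted at $v$, the node $v_l$ has not discarded $v_{l+1}$. Theorem 6(b) applies.

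Adding these inequalities along the path gives

$$\ln n_K\ge\Psi_K(n_K)\ge\Psi_{k+1}(n_{k+1})-\sqrt K-LJ\ge\ln\frac\tau{\lambda_{k+1}}-\frac1{b\tau}-\sqrt K-LJ=\ln\frac1{A\lambda_k}.$$

By (E3), $|\hat d_j-d_j|<\rho_k$. □

### D. ε-optimality at Nearly Optimal Speed

**Theorem 8:** Let all $d_j\ge a>0$, and let $\eta\in(0,1)$. Put $H_*=H'$ for the plain GHCPA, and $H_*=H$ for the pruning GHCPA. There is a constant $C=C(a,\varepsilon)$ such that, for all but a fraction $\eta$ of the placements, and for every $\lambda>0$ with $\lambda_{K-1}<1$,

$$\Pr\Big(t^*>\frac{5\ln(1/\varepsilon)}{a\lambda}\Big)\le11KR\,\exp\Big(-\frac\eta{\lambda H_*e^{C\sqrt K}}\Big).$$

In particular, for these placements and any $\delta\le1/2$, a suitable $\lambda$ gives convergence to the optimal action, with probability at least $1-\delta$, within

$$e^{O(\sqrt{\log R})}\,\frac{H_*}\eta\,\ln\frac1\delta\quad\text{iterations.}$$

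*Proof:* By Theorem 5, it suffices to treat regular placements. From the definitions, $A/\sigma\le e^{C\sqrt K}H_*/\eta$. It therefore suffices to prove the bound $11KRe^{-\Lambda}$. This is trivial if $\Lambda<1$, so by (3) we may work on $\mathcal E$.

Let $v_0,\dots,v_K$ be the optimal path. We show, from the bottom up, that $m$ is always counted at $v_l$. This is clear for $l=K$. Suppose that it holds for $l+1$. Since $v_l$ is not contested, Theorems 6(a) and 7 give (5), with $j=m$, at every visit to $v_l$ after the $w_l$-th. So $v_l$ prefers $v_{l+1}$ at all these visits and never discards it. This completes the induction.

By (E2) and (2), $v_l$ is frozen towards $v_{l+1}$ after at most

$$w_l+\Big\lceil\frac2a\Big(\frac{\ln(1/\varepsilon)}{\lambda_l}+\Lambda\Big)\Big\rceil\le\frac{5\ln(1/\varepsilon)}{2a\lambda_l}$$

visits. Once its ancestors are frozen, it is visited in every iteration. Since $\sum_l1/\lambda_l\le2/\lambda$, we obtain $t^*\le5\ln(1/\varepsilon)/(a\lambda)$.

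For the last statement, take $1/\lambda=e^{C\sqrt K}(H_*/\eta)\ln(11KR/\delta)$. Then $\Lambda\ge1$, and (2) shows that all the parameters are below 1. □

The assumption $d_j\ge a$ enters only through (E2). If Step 4 is also performed on Penalties, every visit counts towards (E2). Theorem 8 then holds with $a=1$ in *every* Environment with a unique optimal action.

## V. Comparison of the Schemes

### A. The Effect of the Placement

Among the $r$ best sub-optimal actions, at least one has $s_j>r$. Hence every placement has $G\ge\max_r r/\Delta_{(r)}^2$. If the leaves are sorted by reward probability, the $r$-th best sub-optimal action has $s_j\le2r$. Sorting therefore minimizes $G$ up to a factor of two. This gives, for the continuous scheme, a rigorous reason for the benefit of ordering reported in [7].

In contrast, for a fraction $R/(2R-2)>1/2$ of the placements, a given second-best action lies in the half of the tree opposite to $m$. Then $G$ takes its worst value, $R/\Delta_{(1)}^2$.

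### B. Comparison with All Learning Procedures

We use the following result of Simchowitz, Jamieson and Recht [11, Theorem 1]. Suppose that a sequential procedure identifies the optimal action with probability at least $7/8$ under every permutation of the given reward distributions. Then its expected number of samples, averaged over the permutations, is at least a universal constant times

$$\sum_{j\ne m}\frac1{\mathrm{KL}(d_m,d_j)+\mathrm{KL}(d_j,d_m)},$$

where KL is the Kullback–Leibler divergence between the response distributions. For $d_j\in[a,1-a]$, each divergence is at most $\Delta_j^2/a^2$, so the bound is $\Omega(a^2H)$.

Now shuffle the actions at random, run the pruning GHCPA with $\eta=\delta=1/16$, and stop at the time given by Theorem 8. This procedure has the required accuracy and uses $He^{O(\sqrt{\log R})}$ samples. It is therefore optimal up to a factor $R^{o(1)}$ in every such Environment.

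### C. Evenly Spaced Environments

The experiments in [14] draw the reward probabilities uniformly at random. A deterministic analogue, bounded away from 0 and 1, takes them to be $3/4-r/(2R)$ for $r=0,\dots,R-1$.

**Corollary 2:** In this Environment, with $\varepsilon$ fixed:

1) For more than half of the placements, the best-tuned HCPA needs $\Theta(R^3\log R\,\ln(1/\delta))$ iterations as $\delta\to0$.
2) For all but a fraction $e^{-\sqrt K}$ of the placements, and every $\delta\le1/2$, the *plain* GHCPA needs at most $R^{2+o(1)}\ln(1/\delta)$ iterations.
3) Every procedure with accuracy $7/8$ under all permutations needs $\Omega(R^2)$ samples on average.

*Proof:* Here $\Delta_{(r)}=r/(2R)$. So $G=4R^3$ for more than half of the placements, $H'\le4R^2$, and $H\ge4R^2$. Apply Corollary 1, Theorem 8 with $\eta=e^{-\sqrt K}$, and Section V-B respectively. □

## VI. Conclusions

We have strengthened the ε-optimality of the HCPA to matching bounds on its error exponent, its admissible learning parameter and its convergence time. All three are determined by the quantity $G$, which combines the gaps with the placement of the actions. With graded learning parameters and pruning, the same hierarchy comes within a factor $R^{o(1)}$ of the best speed available to any learning procedure at fixed accuracy.

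The results are theoretical. The constants in Theorems 4 and 8 are large, and we make no claim about the gain for a few hundred actions. Choosing $\lambda$ requires an upper bound on $G$ or $H_*$. It remains open whether the factor $e^{O(\sqrt{\log R})}$ can be reduced to the logarithmic overhead of scheduled elimination methods [4], and whether analogous bounds hold for the discretized hierarchy of [8].

## References

[1] J. Armstrong. Hierarchical learning automata without a shared reinforcement signal: Recovering the environment response from action-probability changes. arXiv:2605.00921, 2026.

[2] J.-Y. Audibert, S. Bubeck, and R. Munos. Best arm identification in multi-armed bandits. In *Proceedings of COLT*, 2010.

[3] M. Falahatgar, A. Orlitsky, V. Pichapati, and A. T. Suresh. Maximum selection and ranking under noisy comparisons. In *Proceedings of ICML*, 2017.

[4] Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. In *Proceedings of ICML*, 2013.

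[5] S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research*, 5:623–648, 2004.

[6] R. Martin and O. Tilak. On ε-optimality of the pursuit learning algorithm. *Journal of Applied Probability*, 49(3):795–805, 2012.

[7] R. O. Omslandseter, L. Jiao, and B. J. Oommen. Pioneering approaches for enhancing the speed of hierarchical LA by ordering the actions. *Information Sciences*, 647:119487, 2023.

[8] R. O. Omslandseter, L. Jiao, X. Zhang, A. Yazidi, and B. J. Oommen. The hierarchical discrete pursuit learning automaton: A novel scheme with fast convergence and epsilon-optimality. *IEEE Transactions on Neural Networks and Learning Systems*, 2022. doi:10.1109/TNNLS.2022.3226538.

[9] G. I. Papadimitriou. Hierarchical discretized pursuit nonlinear learning automata with rapid convergence and high accuracy. *IEEE Transactions on Knowledge and Data Engineering*, 6(4):654–659, 1994.

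[10] K. Rajaraman and P. S. Sastry. Finite time analysis of the pursuit algorithm for learning automata. *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, 26:590–598, 1996.

[11] M. Simchowitz, K. Jamieson, and B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. In *Proceedings of COLT*, 2017. arXiv:1702.05186.

[12] M. A. L. Thathachar and K. R. Ramakrishnan. A hierarchical system of learning automata. *IEEE Transactions on Systems, Man, and Cybernetics*, 11:236–241, 1981.

[13] M. A. L. Thathachar and P. S. Sastry. Estimator algorithms for learning automata. In *Proceedings of the Platinum Jubilee Conference on Systems and Signal Processing*, pages 29–32, Bangalore, 1986.

[14] A. Yazidi, X. Zhang, L. Jiao, and B. J. Oommen. The hierarchical continuous pursuit learning automation: A novel scheme for environments with large numbers of actions. *IEEE Transactions on Neural Networks and Learning Systems*, 31(2):512–526, 2020.

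[15] X. Zhang, O.-C. Granmo, B. J. Oommen, and L. Jiao. A formal proof of the ε-optimality of absorbing continuous pursuit algorithms using the theory of regular functions. *Applied Intelligence*, 41(3):974–985, 2014.
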